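\documentclass[10pt, journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\renewcommand{\IEEEQED}{\IEEEQEDopen}

\newcommand{\QED}{\hfill \IEEEQED}
\newcommand{\tn}{\hat\theta_N}
\newcommand{\q}{q^{-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\bar{\E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\pe}{\bar{\varepsilon}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Consistent identification of diffusively coupled linear networks
through a single strong law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction error estimates of a diffusively coupled linear network are consistent if the data are informative and the model set contains the true system, is network identifiable, and has a uniformly stable predictor. The original proof of this theorem of Kivits and Van den Hof invokes Ljung's uniform law of large numbers and convergence theorems. This paper gives a short self-contained proof in the same framework: a compact, continuously parametrized model set, bounded deterministic excitation, and independent (or conditionally white) noise with bounded fourth moments. The weighted past of the external signals is stacked into one regressor that does not depend on the parameters. Its centered outer products are pairwise orthogonal, so a single application of the elementary strong law for uncorrelated variables suffices.
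\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Dynamic networks}
In a mass-spring-damper system or an RLC circuit, two nodes interact through the difference of their signals. After discretization, a network of such diffusive couplings obeys
\begin{equation}\label{eq:net}
  A(\q)w(t)=B(\q)r(t)+F(q)e(t),
\end{equation}
with node signals $w$, known excitations $r$, and white noise $e$. The polynomial matrix $A$ holds the component values and the topology. It is symmetric and in general not monic.

\subsection{Network identification}
Kivits and Van den Hof \cite{KV} set up a prediction error method for \eqref{eq:net}. Their main theorem \cite[Theorem~1]{KV} states that the method is consistent for informative data and an identifiable model set that contains the true system and has a uniformly stable predictor.

The difficulty is that the estimate depends on the data, so a law of large numbers for each fixed parameter $\theta$ is not enough. In \cite{KV} this is delegated to Theorems 2B.1, 8.2, and 8.3 of Ljung \cite{LJUNG}. The first of these is a uniform law of large numbers. Its proof passes from fourth-order moment estimates for filtered noise to a moment bound for a supremum over $\theta$ of partial sums, and then to a Borel--Cantelli argument. The other two theorems transfer the problem to a limit criterion and describe its minimizers. This route remains in current use, see for example \cite{SIMPSON}.

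For stationary data one can start from the ergodic theorem instead, as in \cite{HANNAN,RISSANEN} and, for networks, in \cite{HANSSON}. That does not directly cover deterministic excitations or noise with a time-varying distribution. Findley, P\"otscher, and Wei \cite{FPW} assume that sample lagged moments converge and that end values are negligible. They show that these properties are preserved uniformly under relatively compact sets of summable filters. To obtain consistency in this way, the assumed convergence still has to be proved.

\subsection{Research objective and contribution}
The objective is to prove the consistency theorem directly, with no appeal to any of these results. We work in the framework that \cite{KV} adopts from \cite{LJUNG}, and spell out what it leaves implicit. The parameter set is compact, the parametrization is continuous, and the noise is independent, or at least conditionally white, with bounded fourth moments. The excitation is bounded and deterministic.

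The proof rests on two observations.
\begin{itemize}
\item Uniform stability allows every prediction error to be written as $H(\theta)\varphi(t)$, where $H(\theta)$ is deterministic and $\varphi(t)$ is a square-summable vector that does not depend on $\theta$. All randomness in the criterion is then contained in one sample covariance matrix.
\item Although consecutive vectors $\varphi(t)$ are built from the same noise samples, their centered outer products are \emph{exactly orthogonal} in the Frobenius inner product. The strong law for this matrix therefore has the same few-line proof as the one for uncorrelated scalars.
\end{itemize}
What remains is the usual argument for linear least squares. No moment of a supremum over $\theta$ is estimated, no filter is truncated, and neither an ergodic theorem nor a limit criterion is used.

The closest earlier arguments are those of \cite[Appendix~2B]{LJUNG} and \cite{FPW}, which also reduce a family of filters to lagged products. The strong law for uncorrelated variables and its proof along the squares are due to Rajchman, see \cite[Theorem~5.1.2]{CHUNG}. Controlling a class of functions by one Hilbert space norm is familiar from kernel methods \cite{GRETTON}, and the compactness argument is classical in least squares \cite{JENNRICH}. Our contribution is the combination of the two observations above, of which we know no earlier use for this purpose.

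Section~\ref{sec:setup} fixes the set-up, and Section~\ref{sec:cons} contains the whole proof. Section~\ref{sec:disc} comments on the hypotheses, and Section~\ref{sec:conc} concludes.

The following notation is used. For vectors and matrices, possibly with countably many entries, $\langle X,Y\rangle$ is the sum of the entrywise products and $\|X\|^2=\langle X,X\rangle$. Thus $\|XY\|\le\|X\|\|Y\|$. With $\q$ the delay operator, a filter $G(q)=\sum_{k\ge0}G_kq^{-k}$ is monic if $G_0=I$ and stable if $\sum_k\|G_k\|<\infty$. A family of filters is uniformly stable if $\sum_k\sup_\theta\|G_k(\theta)\|<\infty$. Finally, $\Eb:=\lim_{N\to\infty}\frac1N\sum_{t=1}^N\E$, and $(\cdot)^*$ is the conjugate transpose.

\section{Identification set-up}\label{sec:setup}

\subsection{Network model and model set}
\begin{definition}[Network model]\label{def:model}
A model with $L$ nodes and $K$ excitations is a quadruple $M=(A,B,F,\Lambda)$, where
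\begin{itemize}
\item $A$ is a symmetric $L\times L$ polynomial matrix in $\q$, with an invertible constant term $A_0$ and a stable inverse;
\item $B$ is an $L\times K$ polynomial matrix in $\q$;
\item $F$ is rational, monic, stable, and stably invertible;
\item $\Lambda\succ0$ is the noise covariance. \QED
\end{itemize}
\end{definition}
In \cite{KV} the network is also connected and grounded, which the proof below does not need.

\begin{definition}[Model set]\label{def:set}
The model set $\Mc$ consists of the models $(A(\theta),B(\theta),F(\theta),\Lambda)$ with $\theta$ in a compact set $\Theta\subset\mathbb{R}^{n_\theta}$. The coefficients of $A$ and $B$ and the impulse response coefficients of $F$ are continuous in $\theta$. The covariance is either \emph{free}, ranging over all positive definite matrices, or \emph{tied}, being a continuous function $\Lambda(\theta)\succ0$. \QED
\end{definition}
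Convergence of models means convergence of these coefficients and of $\Lambda$.

\begin{definition}[Data generating system]\label{def:data}
The data $z:=[w^\top\ r^\top]^\top$ are the response of \eqref{eq:net} for a model $M^0=(A^0,B^0,F^0,\Lambda^0)$. The signal $r$ is deterministic and bounded. With $\Fc_t:=\sigma(e(s),s\le t)$, the noise satisfies $\sup_t\E\|e(t)\|^4<\infty$ and is conditionally white:
\begin{equation}\label{eq:white}
  \E[e(t)\,|\,\Fc_{t-1}]=0,\quad
  \E[e(t)e^\top(t)\,|\,\Fc_{t-1}]=\Lambda^0 .
\end{equation}
Either this holds for all $t\in\mathbb{Z}$, or it holds for $t\ge1$ and all signals vanish for $t\le0$. \QED
\end{definition}
This includes the independent zero-mean noise of \cite{LJUNG}, with covariance $\Lambda^0$ and bounded moments of an order above four. Other initial conditions are treated in Section~\ref{ssec:init}.

\subsection{Network predictor and prediction error}
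The predictor filter of \cite{KV} is $W:=[\,I-W_w\ \ W_r\,]$, with
\begin{equation}\label{eq:W}
  W_w:=A_0^{-1}F^{-1}A,\qquad W_r:=A_0^{-1}F^{-1}B .
\end{equation}
Each impulse response coefficient of $W(q,\theta)$ is continuous in $\theta$, being a polynomial in the model coefficients and the entries of $A_0^{-1}$. The prediction error is
\[
  \pe(t,\theta):=w(t)-W(q,\theta)z(t).
\]
If $M^0\in\Mc$, with parameter $\theta^0$, then \eqref{eq:net} shows that $\pe(t,\theta^0)$ equals $\bar e(t):=(A_0^0)^{-1}e(t)$. This innovation has covariance $\bar\Lambda^0:=(A_0^0)^{-1}\Lambda^0(A_0^0)^{-\top}$. Hence
\begin{equation}\label{eq:split}
\begin{aligned}
  \pe(t,\theta)&=\bar e(t)+d(t,\theta),\\
  d(t,\theta)&:=[W(q,\theta^0)-W(q,\theta)]z(t).
\end{aligned}
\end{equation}
Since $W_w$ is monic and $r$ is deterministic, $d(t,\theta)$ is $\Fc_{t-1}$-measurable.

\subsection{Identification criterion}
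For a fixed weight $S\succ0$, put
\[
  Q_N(\theta):=\frac1N\sum_{t=1}^N\pe(t,\theta)\pe^\top(t,\theta),\quad
  V_N(\theta):=\tr SQ_N(\theta).
\]
Let $\tn$ be any minimizer of $V_N$ on $\Theta$. As in \cite{KV}, the innovation covariance is estimated by $Q_N(\tn)$. The estimated model is therefore $\hat M_N:=(A(\tn),B(\tn),F(\tn),\hat\Lambda_N)$, with
\begin{equation}\label{eq:cov}
  \hat\Lambda_N:=A_0(\tn)Q_N(\tn)A_0^\top(\tn).
\end{equation}
For a tied covariance, \eqref{eq:cov} is a further equation that the minimizer has to satisfy, namely $\Lambda(\tn)=\hat\Lambda_N$. In that case the result below concerns any sequence of such minimizers.

\section{Consistent identification}\label{sec:cons}
We first recall the two conditions of \cite{KV}. We then write the prediction error as a regression, prove the strong law for its regressor, and deduce the theorem.

\subsection{Data informativity}
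\begin{definition}[Data informativity]\label{def:inf}
Let $z$ be quasi-stationary, so that $\Eb\,z(t)z^\top(t-\tau)$ exists for all $\tau$. The data are informative with respect to $\Mc$ if, for all $\theta_1,\theta_2\in\Theta$,
\begin{equation}\label{eq:inf}
  \Eb\,\|[W(q,\theta_1)-W(q,\theta_2)]z(t)\|^2=0
\end{equation}
implies $W(q,\theta_1)=W(q,\theta_2)$. \QED
\end{definition}
The limit in \eqref{eq:inf} exists, by expanding the square and dominated convergence. For stable filters, equality is the same as equality at almost all frequencies.

\subsection{Network identifiability}
Write $\bar\Lambda:=A_0^{-1}\Lambda A_0^{-\top}$. By \eqref{eq:W}, the transfer from $r$ to $w$ and the spectrum of the noise part of $w$ are
\begin{equation}\label{eq:TPhi}
\begin{aligned}
  T_{wr}&:=A^{-1}B=W_w^{-1}W_r,\\
  \Phi&:=(A^{-1}F)\Lambda(A^{-1}F)^*
       =W_w^{-1}\bar\Lambda\,(W_w^{-1})^*,
\end{aligned}
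\end{equation}
where the second line is evaluated on the unit circle.

\begin{definition}[Network identifiability]\label{def:idf}
The set $\Mc$ is globally network identifiable if no two distinct models in it have the same pair $(T_{wr},\Phi)$. \QED
\end{definition}

\subsection{A regressor common to all models}
Assume from here on that $W(q,\theta)$, $\theta\in\Theta$, is uniformly stable. Let $x:=[e^\top\ r^\top]^\top$. Then $z=J(q)x$ for a fixed stable filter $J$, so that
\[
  \pe(t,\theta)=G(q,\theta)x(t),\qquad
  G:=\big([\,I\ \ 0\,]-W\big)J .
\]
Convolving the summable bounds on the coefficients of these two factors, and adding $2^{-k}$, gives numbers $g_k>0$ with
\[
  \|G_k(\theta)\|\le g_k\ \text{ for all }\theta,\qquad
  \gamma:=\textstyle\sum_k g_k<\infty .
\]
Now divide the weight $g_k$ between signal and filter:
\begin{equation}\label{eq:phiH}
\begin{aligned}
  \varphi(t)&:=\big[\sqrt{g_0}\,x^\top(t)\ \ \sqrt{g_1}\,x^\top(t-1)\ \ \cdots\big]^\top,\\
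  H(\theta)&:=\big[G_0(\theta)/\sqrt{g_0}\ \ \ G_1(\theta)/\sqrt{g_1}\ \ \cdots\big].
\end{aligned}
\end{equation}
We have $\|H(\theta)\|^2\le\gamma$. Moreover, $H$ is continuous in norm, because the $k$-th term of the series for $\|H(\theta)-H(\theta')\|^2$ is continuous and at most $4g_k$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:c}
  \E\|\varphi(t)\|^4\le\gamma^2\sup_s\E\|x(s)\|^4=:c^2 .
\end{equation}
In particular, with probability one every $\|\varphi(t)\|$ is finite. Then all the filter series converge absolutely, for all $\theta$ at once, and $\pe(t,\theta)=H(\theta)\varphi(t)$. Therefore
\begin{equation}\label{eq:reg}
\begin{aligned}
  Q_N(\theta)&=H(\theta)R_NH^\top(\theta),\\
  R_N&:=\frac1N\sum_{t=1}^N\varphi(t)\varphi^\top(t),
\end{aligned}
\end{equation}
where $R_N$ does not depend on $\theta$, and $\|\E R_N\|\le c$.

\begin{lemma}[Strong law]\label{lem:law}
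With probability one, $\|R_N-\E R_N\|\to0$.
\end{lemma}
\begin{proof}
Let $\xi(t):=\varphi(t)\varphi^\top(t)-\E\varphi(t)\varphi^\top(t)$. By \eqref{eq:c}, $\E\|\xi(t)\|^2\le c^2$. We claim that
\begin{equation}\label{eq:orth}
  \E\langle\xi(s),\xi(t)\rangle=0\qquad\text{for }s<t .
\end{equation}
A given entry of $\xi(t)$ is a constant times $\eta(t):=p(t)-\E p(t)$, where $p(t)=x_a(t-j)x_b(t-k)$. If both factors come from $r$, then $\eta=0$. Otherwise, let $i$ be the smallest lag at which a factor comes from $e$. By \eqref{eq:white}, $\E[p(t)\,|\,\Fc_{t-i-1}]$ is deterministic: it is a noise covariance if both factors are entries of $e(t-i)$, and zero if only one is. So $\E[\eta(t)\,|\,\Fc_{t-i-1}]=0$. As $\eta(s)$ is $\Fc_{t-i-1}$-measurable for $s<t$, we get $\E\eta(s)\eta(t)=0$. Summing over the entries, which is allowed since $\E[\|\xi(s)\|\|\xi(t)\|]\le c^2$, proves \eqref{eq:orth}.

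The rest is Rajchman's argument. Put
\[
  U_m:=\Big\|\sum_{t=1}^{m^2}\xi(t)\Big\|
      +\sum_{m^2<t<(m+1)^2}\|\xi(t)\| .
\]
By \eqref{eq:orth}, the first term has root mean square at most $cm$. The second has $2m$ summands, so $(\E U_m^2)^{1/2}\le3cm$. Hence $\sum_m(U_m/m^2)^2$ has finite expectation, and $U_m/m^2\to0$ with probability one. Finally, $\|R_N-\E R_N\|\le U_m/m^2$ whenever $m^2\le N<(m+1)^2$.
\end{proof}

\subsection{Consistency}
The following is \cite[Theorem~1]{KV}.

\begin{theorem}[Consistency]\label{th:con}
Let the model set and the data be as in Definitions \ref{def:set} and \ref{def:data}, with a uniformly stable predictor filter, and let $\hat M_N$ be the estimate of Section~\ref{sec:setup} for any weight $S\succ0$. Suppose that
\begin{enumerate}
\item $M^0\in\Mc$;
\item the data are informative with respect to $\Mc$;
\item $\Mc$ is globally network identifiable.
\end{enumerate}
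Then $\hat M_N\to M^0$ with probability one.
\end{theorem}
\begin{proof}
For each fixed $\theta$, the two terms of \eqref{eq:split} are uncorrelated by \eqref{eq:white}. Taking expectations in \eqref{eq:reg} gives
\begin{equation}\label{eq:pyth}
  H(\theta)(\E R_N)H^\top(\theta)=\bar\Lambda^0+D_N(\theta),
\end{equation}
where $D_N(\theta):=\frac1N\sum_{t=1}^N\E\,d(t,\theta)d^\top(t,\theta)\succeq0$ is deterministic and $D_N(\theta^0)=0$.

Fix a realization on which \eqref{eq:reg} and Lemma~\ref{lem:law} hold. By compactness, every subsequence of $\tn$ has a further subsequence converging to some $\theta^\star\in\Theta$. It suffices to prove $\hat M_N\to M^0$ along the latter, and all limits below are taken along it.

We have $H(\tn)\to H(\theta^\star)$ and $R_N-\E R_N\to0$ in norm, while $\E R_N$ is bounded. So \eqref{eq:reg} and \eqref{eq:pyth} give
\begin{equation}\label{eq:key}
\begin{aligned}
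  Q_N(\tn)&=\bar\Lambda^0+D_N(\theta^\star)+o(1),\\
  Q_N(\theta^0)&=\bar\Lambda^0+o(1).
\end{aligned}
\end{equation}
The inequality $V_N(\tn)\le V_N(\theta^0)$ now reads $\tr SD_N(\theta^\star)\le o(1)$. Since $S\succ0$ and $D_N\succeq0$, this forces $D_N(\theta^\star)\to0$.

Two things follow. First, $\tr D_N(\theta^\star)\to0$ is \eqref{eq:inf} for the pair $\theta^0,\theta^\star$, so $W(q,\theta^\star)=W(q,\theta^0)$ by Condition~2. Second, $Q_N(\tn)\to\bar\Lambda^0$ by \eqref{eq:key}. Thus $\hat M_N$ converges to
\[
  M^\star:=\big(A(\theta^\star),B(\theta^\star),F(\theta^\star),\Lambda^\star\big),
\]
where $\Lambda^\star:=A_0(\theta^\star)\bar\Lambda^0A_0^\top(\theta^\star)$. This model lies in $\Mc$: for a free covariance because $\Lambda^\star\succ0$, and for a tied one because $\Lambda^\star=\lim\Lambda(\tn)=\Lambda(\theta^\star)$. It has the same $W$ and the same $\bar\Lambda$ as $M^0$, hence the same pair $(T_{wr},\Phi)$ by \eqref{eq:TPhi}. Condition~3 gives $M^\star=M^0$.
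\end{proof}

\begin{remark}
The uniform law that the original proof imports is a one-line consequence of Lemma~\ref{lem:law}, since \eqref{eq:reg} gives
\[
  \sup_\theta\|Q_N(\theta)-\E Q_N(\theta)\|\le\gamma\,\|R_N-\E R_N\| .
\]
Also, exact minimization is not needed. The proof only uses $V_N(\tn)\le V_N(\theta^0)+o(1)$. \QED
\end{remark}

\section{Discussion}\label{sec:disc}
Three comments on the hypotheses follow. None of them is used in Section~\ref{sec:cons}.

\subsection{Initial conditions}\label{ssec:init}
Suppose that the predictor is started from rest at $t=1$, while the network starts from a state with finite second moments, such as its steady state. Then $w$ differs from the response from rest by an exponentially decaying signal $\delta$. The prediction error changes by $W_w(q,\theta)\delta$, whose total energy is bounded uniformly in $\theta$. By the Cauchy--Schwarz inequality, $Q_N(\theta)$ changes by $O(N^{-1/2})$ uniformly in $\theta$. The same estimate in expectation shows that the mean power in \eqref{eq:inf} is unchanged. So \eqref{eq:key} holds with $D_N$ computed for the response from rest, and Theorem~\ref{th:con} remains valid.

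\subsection{Noise and parameter set}
The text of \cite{KV} describes the noise as wide-sense white and does not mention compactness, referring to \cite{LJUNG} for its framework. Neither convention of that framework can simply be dropped. In both examples below $L=K=1$, $F=1$, $r\equiv1$, and $\Lambda$ is free. The predictor is uniformly stable and Conditions 1--3 hold.

For the noise, fix $A=B=1$ and let $e(t)=s\nu(t)$. Here the $\nu(t)$ are independent fair signs, and $s>0$ is independent of them, with $s^2$ equally likely to be $1/2$ or $3/2$. This noise is bounded, stationary, and uncorrelated, with variance $1$. Yet $\hat\Lambda_N=s^2\neq1$ for all $N$.

For compactness, let $e$ be Gaussian white noise. Let $(A,B)$ range over the true value $(1,0)$ and the pairs $(2,b)$ with $0<|b|\le1$. The prediction is $B/A$, and the sample mean of $w$ is nonzero with probability one. So a model with $A=2$ always fits best.

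\subsection{Verifying identifiability}
Condition~3 is a hypothesis, both here and in \cite{KV}. A test for it is given in \cite[Proposition~5]{KV}. It asks for left coprime $A$ and $B$, some diagonal coefficient matrix of full rank, $K\ge1$, and an inhomogeneous linear constraint. Without further restrictions this test is not sufficient. For $\beta\in[1,2]$, take $\Lambda=I$ and
\[
  A=F=\begin{bmatrix}1+\beta^2q^{-2}&-\beta\q\\-\beta\q&1\end{bmatrix},\quad
  B=\begin{bmatrix}-\beta\q\\1\end{bmatrix}.
\]
Here $\det A=1$, so $A$ has a stable inverse and is left coprime with $B$. Also $A_0=I$, and the second entry of $B$ is fixed at $1$. Nevertheless, $T_{wr}=[\,0\ \ 1\,]^\top$ and $\Phi=I$ for every $\beta$. These models violate the sign constraints on physical components, which the identification theory of \cite{KV} does not impose.

The argument of \cite{KV} does go through when the diagonal matrix is the \emph{leading} coefficient of $A$, as in the simulation example of that paper.

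\begin{proposition}[Network identifiability]
Suppose that in every model of $\Mc$ the matrices $A$ and $B$ are left coprime, the graph of the nonzero off-diagonal entries of $A$ is connected, and $A$ has the same degree $n_a$, with $A_{n_a}$ diagonal and invertible. Suppose also that the coefficients of $(A,B)$ satisfy a fixed linear equation with nonzero right-hand side. Then $\Mc$ is globally network identifiable.
\end{proposition}
\begin{proof}
Let $M$ and $M'$ share $(T_{wr},\Phi)$, and put $U:=A'A^{-1}$, so that $UB=B'$. Left coprimeness means that $AX+BY=I$ for some polynomial matrices $X,Y$. Hence $U=A'X+B'Y$ is a polynomial in $\q$. It tends to the diagonal matrix $A'_{n_a}A_{n_a}^{-1}$ as $\q\to\infty$, so it equals that matrix. Symmetry of $A$ and $UA$ gives $(u_{jj}-u_{kk})a_{jk}=0$. By connectedness $U$ is a multiple of $I$, and the linear equation gives $U=I$.

Equality of the spectra now gives $Z\Lambda=\Lambda'(Z^{-1})^*$ on the unit circle, where $Z:=(F')^{-1}F$ and its inverse are monic and stable. The left side is causal and the right side anticausal, so both are constant. Thus $Z=I$ and $\Lambda=\Lambda'$.
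\end{proof}

\section{Conclusion}\label{sec:conc}
For a compact model set with a uniformly stable predictor, the prediction errors of all network models are linear functions of one weighted regressor. For bounded deterministic excitation and conditionally white noise with bounded fourth moments, the centered outer products of this regressor are orthogonal. The consistency theorem of Kivits and Van den Hof then follows from one elementary strong law and one comparison of the estimate with the true system.

\begin{thebibliography}{10}

\bibitem{KV}
E.~M.~M. Kivits and P.~M.~J. Van~den Hof, ``Identification of diffusively coupled linear networks through structured polynomial models,'' arXiv:2106.01813, 2021, revised 2022.

\bibitem{LJUNG}
L.~Ljung, \emph{System Identification: Theory for the User}, 2nd~ed. Prentice Hall, 1999.

\bibitem{SIMPSON}
L.~Simpson and M.~Diehl, ``Identification of a Kalman filter: consistency of local solutions,'' arXiv:2601.04198, 2026.

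\bibitem{HANNAN}
E.~J. Hannan, ``The asymptotic theory of linear time-series models,'' \emph{J. Appl. Probab.}, vol.~10, pp. 130--145, 1973.

\bibitem{RISSANEN}
J.~Rissanen and P.~E. Caines, ``The strong consistency of maximum likelihood estimators for ARMA processes,'' \emph{Ann. Statist.}, vol.~7, pp. 297--315, 1979.

\bibitem{HANSSON}
A.~Hansson, J.~V. Galv\~ao~da Mata, and M.~S. Andersen, ``Maximum likelihood estimation for system identification of networks of dynamical systems,'' arXiv:2506.20628, 2025.

\bibitem{FPW}
D.~F. Findley, B.~M. P\"otscher, and C.-Z. Wei, ``Uniform convergence of sample second moments of families of time series arrays,'' \emph{Ann. Statist.}, vol.~29, no.~3, pp. 815--838, 2001.

\bibitem{CHUNG}
K.~L. Chung, \emph{A Course in Probability Theory}, 3rd~ed. Academic Press, 2001.

\bibitem{GRETTON}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola, ``A kernel two-sample test,'' \emph{J. Mach. Learn. Res.}, vol.~13, pp. 723--773, 2012.

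\bibitem{JENNRICH}
R.~I. Jennrich, ``Asymptotic properties of non-linear least squares estimators,'' \emph{Ann. Math. Statist.}, vol.~40, pp. 633--643, 1969.

\end{thebibliography}
\end{document}
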